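# A short proof of the inapproximability of the recoverable robust spanning tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Kasperski, Kurpisz and Zieliński (2014) proved that, when the scenarios are listed explicitly and their number is unbounded, the $k$-distance recoverable robust spanning tree problem is strongly NP-hard and has no approximation algorithm with any ratio, unless P=NP. We prove this theorem directly from 3-SAT: the edges are the literals, the scenarios are the clauses, and there are no first stage costs. The argument extends to every fixed $k\ge 1$ and to simple series-parallel graphs. We also show that, for a fixed rental factor, their approximation lower bounds for the rent model follow from the known min-max bounds without any gadgets.

## 1 Introduction

A *combinatorial optimization problem* $\mathscr P$ asks for a cheapest member of a family $\Phi\subseteq 2^E$ of *feasible solutions*, where $E$ is a finite set. In MINIMUM SPANNING TREE, $E$ is the edge set of a connected graph and $\Phi$ is the family of its spanning trees. As in [7], parallel edges are allowed.

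Uncertain costs are described by an explicit list $\mathscr S_D=\{S_1,\dots,S_K\}$ of *scenarios*. A scenario $S$ gives each $e\in E$ a cost $c^S_e\ge 0$, and we write $C^S(A)=\sum_{e\in A}c^S_e$. Throughout the paper we are in the *unbounded case*, which means that $K$ belongs to the input. We use two recoverable robust models, introduced for shortest paths by Büsing [2] and extended to a general $\mathscr P$ in [7].

An instance of the *$k$-Distance-Recoverable Robust* model also specifies nonnegative *first stage costs*, whose sum over $X$ is $C^1(X)$, and a *recovery parameter* $k$. Once the scenario is known, the chosen solution $X$ may be replaced by any member of $\Phi^k_X=\{Y\in\Phi: |Y\setminus X|\le k\}$. This gives the problem

$$k\text{-DIST-RR }\mathscr P:\quad OPT_{Dist}=\min_{X\in\Phi}C_{Dist}(X),\qquad C_{Dist}(X)=C^1(X)+\max_{S\in\mathscr S_D}\min_{Y\in\Phi_X^k}C^S(Y).\tag{1}$$

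In the *Rent-Recoverable Robust* model any replacement is allowed, at a price set by a *rental factor* $\alpha\in(0,1)$ and an *inflation factor* $\beta\ge0$. The problem RENT-RR $\mathscr P$ is to minimize over $X\in\Phi$ the cost

$$C_{Rent}(X)=\max_{S\in\mathscr S_D}\Big\{\alpha C^S(X)+\min_{Y\in\Phi}\big[(1-\alpha)C^S(Y)+(\alpha+\beta)C^S(Y\setminus X)\big]\Big\}.\tag{2}$$

The min-max problem ROB $\mathscr P$ is to minimize $C_{Rob}(X)=\max_{S\in\mathscr S_D}C^S(X)$. The optimal values of these two problems are $OPT_{Rent}$ and $OPT_{Rob}$. A problem is *not at all approximable* if no polynomial time algorithm achieves a finite performance ratio, even one that depends on the instance.

Our subject is the strongest negative result of [7], its Theorem 6, which says that $k$-DIST-RR MINIMUM SPANNING TREE is strongly NP-hard and, unless P=NP, not at all approximable. It is stated there, and quoted in [5], with $k$ in the input. The proof in [7] starts from the degree-bounded spanning tree problem, whose hardness comes from that of Hamiltonian path. It adds a recovery copy of each edge, keeps the copies out of the first stage by a penalty, and prices the two kinds of edges by different rules.

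The proof in Section 2 starts from 3-SAT itself and has one kind of edge, one cost rule and no penalty. Its point is that the recovery constraint already evaluates a clause: two exchanges can remove all the false literals of a three-literal clause exactly when the clause is satisfied.

The ingredients have precedents. Büsing [2] proved the analogous inapproximability for shortest paths. Kasperski and Zieliński [10, Theorem 1] proved it for selecting items by a reduction from 3-SAT, which is the closest argument we know. It uses an item for each occurrence of a literal, two families of 0-1 scenarios and a penalized recovery item.

Our graph, a path with parallel edges, is the standard model of the representatives selection problem, whose recoverable version originates in Büsing's thesis [1]. Goerigk, Lendl and Wulf [4] used this graph to obtain NP-hardness for spanning trees under budgeted uncertainty. We have not compared our construction with the full texts of [1, 2], and we claim no priority for the encoding in the setting of paths or representatives.

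Section 3 is a separate remark on the rent model. It shortens the derivation of [7, Theorem 2] but, like [7], relies on published lower bounds for ROB $\mathscr P$. The other theorems of [7] are not treated here.

## 2 $k$-Dist-RR spanning tree problem with 0-1 costs

We begin with Theorem 6 of [7]. The only outside fact needed is the NP-completeness of 3-SAT.

**Theorem 1.** *In the unbounded case, $k$-DIST-RR MINIMUM SPANNING TREE is strongly NP-hard and, unless P=NP, not at all approximable. This holds already for $k=2$, zero first stage costs and scenario costs in $\{0,1\}$.*

*Proof.* An instance of 3-SAT [3] consists of variables $x_1,\dots,x_n$ and clauses $A_1,\dots,A_K$, each a set of three literals of distinct variables. Take nodes $v_0,\dots,v_n$ and join $v_{i-1}$ to $v_i$ by two parallel edges named $x_i$ and $\bar x_i$. The spanning trees are the sets $X$ containing exactly one edge of each pair. We identify $X$ with the truth assignment whose *false* literals are the edges of $X$. Let scenario $S_j$ give cost 1 to the three edges of $A_j$ and cost 0 to all others. Set all first stage costs to 0 and let $k=2$.

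If $X$ satisfies $A_j$, then it contains at most two edges of $A_j$. Exchanging them for their negations, which are not in $A_j$, gives a tree $Y\in\Phi^2_X$ with $C^{S_j}(Y)=0$. If $X$ does not satisfy $A_j$, then it contains all three edges of $A_j$. Every $Y\in\Phi_X^2$ keeps one of them, because $|X\setminus Y|=|Y\setminus X|\le 2$, and so $C^{S_j}(Y)\ge1$.

Hence $C_{Dist}(X)=0$ if and only if $X$ satisfies the formula. As all costs are 0 or 1, the problem is strongly NP-hard. On a satisfiable formula, an algorithm with a finite ratio must return a tree of cost 0, that is, a satisfying assignment. Checking its output therefore decides 3-SAT. □

This completes the proof of the theorem of [7]. The same argument gives a stronger statement. It includes $k=1$, which the reduction in [7] cannot reach, since there $k$ is the degree bound of a spanning tree.

**Theorem 2.** *Fix any $k\ge1$. In the unbounded case, $k$-DIST-RR MINIMUM SPANNING TREE is strongly NP-hard and, unless P=NP, not at all approximable, even in simple series-parallel graphs with zero first stage costs and scenario costs in $\{0,1\}$.*

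*Proof.* Consider a series composition $G$ of *bundles*, each consisting of at least two parallel edges. Let $\mathscr A$ be a family of edge sets, each with $k+1$ edges from distinct bundles. Take the indicator vectors of these sets as the scenarios and set the first stage costs to 0.

Let $X$ be a spanning tree and $A\in\mathscr A$. If $A\not\subseteq X$, then exchanging the at most $k$ edges of $X\cap A$ for parallel edges gives a tree disjoint from $A$. If $A\subseteq X$, then every $Y\in\Phi_X^k$ keeps an edge of $A$. Thus

$$C_{Dist}(X)=0\iff X\text{ contains no set of }\mathscr A.\tag{3}$$

We show that it is NP-hard to decide whether such a tree exists.

For $k\ge2$, take a 3-SAT formula, introduce $k-2$ new variables, and replace each clause by its $2^{k-2}$ extensions with one literal of every new variable. The new formula is satisfiable exactly when the old one is. Build $G$ as in Theorem 1 and let $\mathscr A$ be the family of clauses. The trees in (3) are then the satisfying assignments.

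For $k=1$, we use the NP-complete problem of deciding whether a graph $H$ is 3-colorable [3]. Each node $u$ of $H$ gets a bundle of three edges $(u,1),(u,2),(u,3)$, so a spanning tree assigns a color to every node. Let $\mathscr A$ consist of the sets $\{(u,c),(w,c)\}$, where $\{u,w\}$ is an edge of $H$ and $c\in\{1,2,3\}$. The trees in (3) are then the proper colorings.

It remains to remove the parallel edges. Subdivide every edge of $G$. One half keeps the name and the costs of the edge, and the other is a dummy edge whose costs are all 0. The resulting graph $G'$ is simple and series-parallel. If $X$ has cost 0 in $G$, then adding all dummy edges to $X$ and to its recovery trees gives a solution of cost 0 in $G'$.

Conversely, let $X'$ have cost 0 in $G'$. It contains no $A\in\mathscr A$, since $k$ exchanges cannot remove $k+1$ edges. It contains a named edge of every bundle, since these edges form a cut. Choosing one such edge per bundle gives a tree of $G$ that contains no set of $\mathscr A$. Both claims now follow as in Theorem 1. □

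The assumption $k\ge1$ is necessary for this inapproximability, by the standard averaging argument. For $k=0$, the cost $C_{Dist}(X)$ is the largest of the $K$ nonnegative numbers $C^1(X)+C^{S_j}(X)$, so it lies between their mean and $K$ times their mean. A minimum spanning tree for the mean costs is therefore a $K$-approximation.

## 3 Rent-RR problems with a fixed rental factor

In [7], lower bounds reach the rent model through four reductions, one for each problem considered. For the approximation bounds one can leave the instance unchanged. The two estimates below appear in the proof of [7, Theorem 3], where they transfer algorithms from ROB $\mathscr P$ to RENT-RR $\mathscr P$. We apply them in the opposite direction.

**Proposition 1.** *For every $\mathscr P$, a $\rho$-approximate solution to RENT-RR $\mathscr P$ is a $(\rho/\alpha)$-approximate solution to ROB $\mathscr P$ with the same feasible solutions and scenarios.*

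*Proof.* The inner minimum in (2) is nonnegative, and the choice $Y=X$ bounds it by $(1-\alpha)C^S(X)$. Hence $\alpha C_{Rob}(X)\le C_{Rent}(X)\le C_{Rob}(X)$ for all $X\in\Phi$. For a $\rho$-approximate $X$ this gives

$$\alpha C_{Rob}(X)\le C_{Rent}(X)\le\rho\,OPT_{Rent}\le\rho\,OPT_{Rob}.\qquad □$$

In the unbounded case, ROB $\mathscr P$ is known to have no polynomial time algorithm with the following ratios. Here $\varepsilon>0$ is arbitrary, $N$ is the input size, and the logarithmic ratios are meant asymptotically.

- (a) The ratio $\log^{1-\varepsilon}K$ for MINIMUM S-T CUT and for MINIMUM ASSIGNMENT (bipartite perfect matching), unless NP $\subseteq$ DTIME$(N^{\mathrm{poly}\log N})$ [8].
- (b) The ratio $O(\log^{1-\varepsilon}N)$ for MINIMUM SPANNING TREE, unless the same inclusion holds [9].
- (c) Any constant ratio for MINIMUM SELECTING ITEMS (choosing a given number of elements of $E$), unless P=NP [6].

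**Theorem 3** ([7, Theorem 2])**.** *Fix $\alpha\in(0,1)$ and $\beta\ge0$. In the unbounded case, the bounds (a)–(c) hold for RENT-RR $\mathscr P$ under the same complexity assumptions.*

*Proof.* By Proposition 1, an algorithm for RENT-RR $\mathscr P$ yields one for ROB $\mathscr P$ whose ratio is larger by the constant factor $1/\alpha$. Such a factor does not affect (b) or (c). For (a), we have $\alpha^{-1}\log^{1-\varepsilon}K\le\log^{1-\varepsilon/2}K$ for all sufficiently large $K$, and we apply the bound with $\varepsilon/2$. □
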